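\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\W{\mathcal{W}}
\def\Ex{\mathcal{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inte}{int}

\title{Stochastic Approximation under Constraints:\\ The Minimax Rate Beyond $O(1/T)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a small minimal risk $F_*$ helps in constrained stochastic optimization. The random losses are nonnegative, $L$-smooth and $G$-Lipschitz on the feasible set, and their mean is $\lambda$-strongly convex. Let $\kappa=L/\lambda\ge2$, and let the feasible set have a self-concordant barrier with parameter $\nu\le T$. We prove that the minimax excess risk with $T$ samples is of order
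\[
\min\left\{\frac{G^2}{\lambda T},\ \frac{G^2}{\lambda T}e^{-\Theta(T/\kappa)}+\frac{\kappa F_*}{T}+\frac GT\sqrt{\frac{\nu F_*}{\lambda}}+\Big(\frac{\nu G^2}{\lambda}\Big)^{1/3}\Big(\frac{F_*}{T}\Big)^{2/3}\right\}.
\]
The last two terms are the statistical cost of the constraints. The rate is independent of the dimension and is attained by a one-pass interior-point method, while projected stochastic gradient descent can be polynomially slower. The faster rates of Zhang and Zhou (2019) hold for losses that are smooth and nonnegative on the whole space; under assumptions on the feasible set alone, no estimator attains them. We also give a high-probability bound that needs no knowledge of $F_*$, and the minimax rate for convex losses in a given dimension, with or without smoothness.
\end{abstract}

\section{Introduction}
Many problems in machine learning and operations research take the form
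\begin{equation}\label{eq:so}
\min_{w\in\W}\ F(w)=\E_{f\sim\P}[f(w)],
\end{equation}
where $\W$ is convex and the distribution $\P$ of the loss $f:\W\to\R$ is accessible only through $T$ independent samples. Stochastic approximation (SA) processes the samples one at a time, and sample average approximation (SAA) minimizes their mean. Both are judged by the excess risk
\[
\Ex(w)=F(w)-F_*,\qquad F_*=\min_{w\in\W}F(w).
\]
For $G$-Lipschitz losses and $\lambda$-strongly convex $F$, the optimal worst-case rate is $G^2/(\lambda T)$ \citep{HK14}.

\citet{ZZ19} asked whether one can go beyond this rate, on a general constrained domain, when the losses are also nonnegative and $L$-smooth and $F_*$ is small. With $\kappa=L/\lambda$ and a constant $\alpha>1$, they stated the bounds
\begin{equation}\label{eq:zz}
O\Big(\frac1{\lambda T^\alpha}+\frac{\kappa F_*}{T}\Big)\ \text{ for }T\ge\kappa^\alpha,
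\qquad\text{and}\qquad O\big(e^{-\Omega(T/\kappa)}+F_*\big).
\end{equation}
Their proofs use the self-bounding inequality $\|\nabla f(w)\|^2\le4Lf(w)$ \citep{SST10}. If $f$ is smooth and nonnegative on the whole space, this inequality is true and so is \eqref{eq:zz}. Their assumptions, however, concern only $\W$, and then the inequality fails, as $f(w)=w$ on $[0,1]$ shows.

That the inequality needs nonnegativity outside the domain has been noted before \citep{ZLZ19}. The requirement is substantial. It says that a small loss has a small gradient, whereas an active constraint is precisely what stops a steep loss from decreasing further. It excludes linear costs of nonnegative allocations, and typically also the regret $f-\min_\W f$ of a constrained decision. This leaves the original question open: what does a small risk buy in a constrained problem? We answer it with matching upper and lower bounds.
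\begin{itemize}
\item First, we propose interior-point stochastic approximation (IPSA). It uses one gradient per sample, allows nonconvex losses, and attains the small-risk bound displayed in the abstract, with no logarithmic factor. The domain enters only through its barrier parameter $\nu$, which is $1$ for a Euclidean ball of any dimension. A validation step gives a high-probability bound that adapts to $F_*$.
\item Second, we prove that the rate is minimax optimal among all estimators. Thus $\nu$, usually a measure of computational cost, also measures statistical cost. The first bound in \eqref{eq:zz} is unattainable on \emph{every} convex body. Moreover, projected stochastic gradient descent (SGD) can have error $\Omega(1/T)$ where IPSA has error $O(T^{-4/3})$.
\item Third, we find the minimax rate for convex losses in dimension $d$, for all $\kappa\in[2,\infty]$. The exponent $2/3$ persists, $d$ replaces $\nu$, and the term $\kappa F_*/T$ disappears.
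\end{itemize}

\section{Related Work}
\subsection{Stochastic Approximation and Sample Average Approximation}
For smooth losses that are nonnegative on $\R^d$, \citet{SST10} proved the rate $O(1/T+\sqrt{F_*/T})$. Under strong convexity and without constraints, SGD converges linearly up to a noise term \citep{MB11,NSW14}, and the best trade-off between the two terms is well understood \citep{Stich19,WS21}. \citet{GPP26} give high-probability bounds for SGD under interpolation. For constrained problems, \citet{DR21} and \citet{Kha24} study instance-dependent optimality in terms of the gradient covariance and the active constraints. Our question is what can be guaranteed, at every sample size, from the value $F_*$.

For SAA, \citet{ZYJ17} gave the bound $O(1/[\lambda T^2]+\kappa F_*/T)$ for $T=\widetilde\Omega(\kappa d)$. Our lower bounds apply to all estimators, so this bound also requires nonnegativity beyond $\W$.

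\subsection{Small-Loss Regret and Barriers}
\citet{AHR08} introduced self-concordant barriers as regularizers in online learning. \citet[Lemma 12]{RS13} used them to obtain small-loss regret for bounded nonnegative linear losses. \citet{GM23} added a Euclidean quadratic to the barrier, and \citet{TLL23} used self-bounding in a local norm for the logarithmic loss. Our algorithm builds on these ideas and on regularized dual averaging \citep{Xiao10}.

The closest recent result is due to \citet{Sak26}. For convex, possibly nonsmooth, $1$-Lipschitz losses on the unit ball, he proves the optimal regret $O(\sqrt d+d^{1/4}\sqrt{\Delta_T})$, where $\Delta_T$ is the best cumulative loss measured from the per-round minima. He treats other domains through a mean width, and reports a dimension-free bound of Mayo for linear losses on the ball. We compare these results with ours in Section~\ref{sec:main}.

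\section{Our Results}\label{sec:main}
We state the assumptions, then two algorithms, and finally the lower bounds.

\subsection{Assumptions}
The domain $\W\subset\R^d$ is compact and convex with nonempty interior, and $F$ is finite. The first four assumptions are those of \citet{ZZ19}. Conditions on $f$ hold almost surely.

\begin{ass}\label{a:pos} $f(w)\ge0$ for all $w\in\W$.\end{ass}
\begin{ass}\label{a:smooth} $\|\nabla f(w)-\nabla f(w')\|\le L\|w-w'\|$ for all $w,w'\in\W$.\end{ass}
\begin{ass}\label{a:sc} $F-\frac\lambda2\|\cdot\|^2$ is convex on $\W$.\end{ass}
\begin{ass}\label{a:lip} $f$ is $G$-Lipschitz on $\W$.\end{ass}
\begin{ass}\label{a:bar} We are given a $\nu$-self-concordant barrier $\phi$ for $\W$, with $\nu\ge1$.\end{ass}

Write $\|h\|_H=\sqrt{h^\top Hh}$, $\|h\|_x=\|h\|_{\nabla^2\phi(x)}$ and $\omega(z)=z-\ln(1+z)$. A barrier is convex and tends to $+\infty$ at the boundary. We use three further standard properties \citep{NN94,Nes04}. For $x\in\inte\W$,
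\begin{align}
&x+h\in\W &&\text{if }\|h\|_x\le1,\label{eq:dikin}\\
&\phi(x+h)\ge\phi(x)+\langle\nabla\phi(x),h\rangle+\omega(\|h\|_x)&&\text{if }x+h\in\inte\W,\label{eq:omega}\\
&\phi\big((x+y)/2\big)\le\phi(x)+\nu\ln2&&\text{if }y\in\W.\label{eq:mid}
\end{align}

\paragraph{Remark 1}
\begin{itemize}
\item A domain defined by $m$ linear or convex quadratic inequalities has a barrier with $\nu=m$. Every convex body has one with $\nu=d$ \citep{LY21}.
\item Our algorithms do not change if each loss is shifted by its own constant. Hence Assumption~\ref{a:pos} can be dropped if $F_*$ is replaced in all bounds by
\[
\min_{w\in\W}\E[f(w)]-\E\Big[\min_{w\in\W}f(w)\Big].
\]
This is the \emph{expected value of perfect information} of stochastic programming \citep{BL11}.
\item Let $w_*$ solve \eqref{eq:so}. Assumptions~\ref{a:sc} and~\ref{a:lip} give
\begin{equation}\label{eq:qg}
\tfrac\lambda2\|w-w_*\|^2\le\Ex(w)\le 2G^2/\lambda\qquad\text{for all }w\in\W.
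\end{equation}
\end{itemize}
The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. We abbreviate
\[
B=\frac{G^2}{\lambda T},\qquad B_0=Be^{-T/(4\kappa)},\qquad A_m=\frac{mG^2}{\lambda T^2}.
\]

\subsection{A General Algorithm}
\subsubsection{Interior-Point Stochastic Approximation (IPSA)}
Algorithm~\ref{alg:ipsa} has two phases. The first runs projected SGD and finds a point $c$ near $w_*$. The risk of $c$ may still be large, because $\nabla F(w_*)$ need not vanish. The second phase, Algorithm~\ref{alg:bda}, turns a small distance into a small excess risk. Each of its updates evaluates the proximal map of the barrier in place of a projection. The sum over past rounds can be stored in one vector.

\begin{algorithm}[t]
\caption{Barrier Dual Averaging (BDA)}\label{alg:bda}
{\bf Input}: center $c\in\W$, barrier weight $\mu>0$, number of steps $n$
\begin{algorithmic}[1]
\STATE Set $S_t=t(t+1)/2$, $K=\max\{\kappa,G/\sqrt{\lambda\mu}\}$ and $\gamma=128\lambda K^2/S_n$
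\STATE Set $\psi(w)=\mu\phi(w)+\frac\gamma2\|w-c\|^2$
\FOR{$t=1$ to $n$}
\STATE $\displaystyle w_t=\argmin_{w\in\inte\W}\ \sum_{s<t}s\Big(\langle g_s,w\rangle+\frac\lambda2\|w-w_s\|^2\Big)+S_t\psi(w)+\frac{\gamma S_n}2\|w-c\|^2$
\STATE Draw a fresh $f_t\sim\P$ and set $g_t=\nabla f_t(w_t)$
\ENDFOR
\RETURN $\bar w=S_n^{-1}\sum_{t=1}^ntw_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Interior-Point Stochastic Approximation (IPSA)}\label{alg:ipsa}
{\bf Input}: budget $T$, target accuracy $\epsilon>0$, and $L,\lambda,G,\phi,\nu$
\begin{algorithmic}[1]
\STATE Set $n=\lfloor T/2\rfloor$ and choose any $x_1\in\W$
\FOR{$t=1$ to $n$}
\STATE Draw $f_t\sim\P$ and set $x_{t+1}=\Pi_\W[x_t-\eta_t\nabla f_t(x_t)]$, where $\eta_t=\max\{\frac1{\lambda(t+1)},\frac1L\}$
\ENDFOR
\RETURN $\widetilde w=\mathrm{BDA}(x_{n+1},\epsilon/\nu,n)$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ipsa}
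Let $T\ge2\lceil\kappa\rceil$ and $\epsilon>0$. Under Assumptions~\ref{a:pos}--\ref{a:bar}, Algorithm~\ref{alg:ipsa} satisfies
\[
\E[\Ex(\widetilde w)]\lesssim\epsilon+B_0+\frac{\kappa F_*}T+\frac{A_\nu}{\epsilon}(B_0+F_*)+F_*\sqrt{\frac{A_\nu}\epsilon}.
\]
\end{thm}

\paragraph{Remark 2} The algorithm does not use $F_*$. Its error is $O(\epsilon)$ once
\[
T\ge4\kappa\ln\Big(e+\frac{G^2}{L\epsilon}\Big)+\frac{\kappa F_*}\epsilon+G\sqrt{\frac\nu{\lambda\epsilon}}\Big(1+\frac{F_*}\epsilon\Big).
\]
For a fixed budget, substituting the best $\epsilon$ and using $A_\nu\le B$ gives the following bound.

\begin{cor}\label{cor:tuned}
Suppose in addition that $\nu\le T$ and $F_*\le\Delta$. With $\epsilon=\sqrt{A_\nu(B_0+\Delta)}+(A_\nu\Delta^2)^{1/3}$,
\[
\E[\Ex(\widetilde w)]\lesssim Be^{-T/(8\kappa)}+\frac{\kappa\Delta}T+(A_\nu\Delta)^{1/2}+(A_\nu\Delta^2)^{1/3}.
\]
\end{cor}

We can also choose $\epsilon$ from the data. Draw $\lceil\log_2(2/\delta)\rceil$ independent blocks of $T$ samples. On each block, run IPSA with every $\epsilon=2^jA_\nu$, $j=0,\dots,\lceil2\log_2T\rceil$. Among the $N$ resulting candidates, let $\widehat w$ have the smallest average loss on $T\lceil\ln(2N/\delta)\rceil$ fresh samples.

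\begin{thm}\label{thm:hp}
Let $T\ge2\lceil\kappa\rceil$ and $\delta\in(0,1/2)$. This procedure draws $O(T\log(\log(2T)/\delta))$ samples. Under Assumptions~\ref{a:pos}--\ref{a:bar}, with probability at least $1-\delta$,
\[
\Ex(\widehat w)\lesssim B_0+\frac{\kappa F_*}T+A_\nu+(A_\nu F_*^2)^{1/3}.
\]
\end{thm}

Regularization extends the method to risks that are merely convex.

\begin{cor}\label{cor:convex}
Suppose that Assumptions~\ref{a:pos}, \ref{a:smooth}, \ref{a:lip} and~\ref{a:bar} hold, $F$ is convex, $F_*\le\Delta$, and $\W$ has diameter $D$. Let $M=LD^2+GD\sqrt\nu$. Then $T$ steps of BDA on suitably regularized losses give $\E[\Ex(\bar w)]\lesssim M/T+\sqrt{M\Delta/T}$.
\end{cor}

\subsubsection{Comparisons with Previous Results}
The first two terms of Corollary~\ref{cor:tuned} have the form known from unconstrained problems \citep{Stich19,WS21}. The other two are absent from \eqref{eq:zz}, and Section~\ref{sec:lower} shows that they are necessary.

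\citet{ZZ19} left high-probability bounds open because concentration introduced a term of order $1/T$. Theorem~\ref{thm:hp} has no such term. For a fixed domain and fixed $L,\lambda,G$, its bound is $O(T^{-2}+(F_*/T)^{2/3}+F_*/T)$.

Corollary~\ref{cor:convex} is a constrained version of the rate of \citet{SST10}, with $LD^2$ replaced by $LD^2+GD\sqrt\nu$. On the Euclidean ball it is dimension-free, whereas the bound of \citet{Sak26} grows with $d$ and requires convex losses. His bound needs no smoothness and is better on some domains, such as the simplex.

\subsection{A Special Algorithm for Convex Losses}
\subsubsection{Epoch Gibbs Sampling}
When every loss is convex, we can dispense with smoothness and pay for the dimension instead. A \emph{Gibbs step} with center $c$, sample size $n$, and parameters $\gamma>0$ and $\theta\in(0,1/2]$ draws $f_1,\dots,f_n$. It then returns a point from the density on $\W$ proportional to
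\begin{equation}\label{eq:gibbs}
\exp\bigg(-\frac1\mu\Big[\frac1{n+1}\sum_{i=1}^nf_i(w)+\frac\gamma2\|w-c\|^2\Big]\bigg),\qquad\mu=\frac{9G^2}{\gamma\theta^2n^2}.
\end{equation}
Epoch Gibbs sampling starts anywhere in $\W$. In epoch $j=1,2,\dots$ it takes a Gibbs step centered at the current point, with $n=2^j$ and $\gamma=\lambda/16$. It stops when the next epoch would exceed the budget $T$.

\begin{thm}\label{thm:gibbs}
Suppose that $f$ is almost surely convex, Assumptions~\ref{a:pos}, \ref{a:sc} and~\ref{a:lip} hold, and $F_*\le\Delta$. With $\theta=\min\{1/2,(A_d/\Delta)^{1/3}\}$, the output satisfies
\[
\E[\Ex(\widetilde w)]\lesssim A_d+(A_d\Delta^2)^{1/3}.
\]
\end{thm}

\subsubsection{Comparisons with Previous Results}
This bound contains no condition number. For ill-conditioned problems in low dimension it therefore improves on \eqref{eq:zz} even when the losses are nonnegative everywhere. Its dependence on $d$ is what restarting the algorithm of \citet{Sak26} would suggest. We include a short direct proof because it completes the minimax theorem below. The density \eqref{eq:gibbs} is a regularized exponential mechanism, used for private optimization by \citet{GLL22}.

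\subsection{Lower Bounds and Minimax Rates}\label{sec:lower}
An \emph{estimator} is any randomized rule that knows $\W$ and all parameters, sees the entire functions $f_1,\dots,f_T$, and returns $\widehat w\in\W$. For fixed $T,L,\lambda,G,\Delta$, we consider the minimax risk
\[
\sup_\W\ \inf_{\widehat w}\ \sup_{\P:\,F_*\le\Delta}\ \E[\Ex(\widehat w)]
\]
over two classes.
\begin{itemize}
\item For $\mathcal R_\nu$, the dimension is arbitrary and Assumptions~\ref{a:pos}--\ref{a:bar} hold.
\item For $\mathcal R^{\rm cvx}_d$, the dimension is at most $d$, the losses are convex, and Assumptions~\ref{a:pos}--\ref{a:lip} hold. Here $\kappa=\infty$ means that Assumption~\ref{a:smooth} is dropped.
\end{itemize}

\begin{thm}\label{thm:minimax}
Let $T\ge1$, $\kappa\ge2$ and $\Delta\ge0$. Then
\begin{align}
\mathcal R_\nu&\asymp\min\Big\{B,\ Be^{-\Theta(T/\kappa)}+\frac{\kappa\Delta}T+(A_m\Delta)^{1/2}+(A_m\Delta^2)^{1/3}\Big\},&m&=\min\{\nu,T\},\label{eq:mm1}\\
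\mathcal R^{\rm cvx}_d&\asymp\min\Big\{B,\ A_me^{-\Theta(T/\kappa)}+(A_m\Delta)^{1/2}+(A_m\Delta^2)^{1/3}\Big\},&m&=\min\{d,T\}.\label{eq:mm2}
\end{align}
Precisely, $\lesssim$ holds with the factor $e^{-T/(8\kappa)}$, and $\gtrsim$ holds with the factor $e^{-3T/\kappa}$. All lower bounds use convex losses.
\end{thm}

\paragraph{Remark 3} If $\kappa$ and $\nu$ are $o(T)$, then $\mathcal R_\nu=o(B)$ if and only if
\[
\Delta=o\Big(\min\Big\{\frac{G^2}L,\frac{G^2}{\lambda\sqrt{\nu T}}\Big\}\Big).
\]
This is the threshold for going beyond the classical rate. Also, with $L,\lambda,G,\nu$ fixed and $\Delta=T^{-4}$, the minimax risk is of order $T^{-3}$, which rules out the second bound in \eqref{eq:zz}.

The hard domains in Theorem~\ref{thm:minimax} depend on $T$. The next result shows that the phenomenon occurs on every fixed domain.

\begin{thm}\label{thm:every}
Let $\W$ contain a ball of radius $\rho$ and have diameter at most $G/(2\lambda)$. Let $\kappa\ge2$, $T\ge G^2/(\lambda\rho)^2$ and $\Delta\ge A_1$. For every estimator there is a distribution of convex losses on $\W$, satisfying Assumptions~\ref{a:pos}--\ref{a:lip} and $F_*\le\Delta$, such that with probability at least $1/4$,
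\[
\Ex(\widehat w)\gtrsim\min\big\{B,\ (\kappa A_1\Delta)^{1/2},\ (A_1\Delta^2)^{1/3}\big\}.
\]
\end{thm}

Fix any $\W$ and admissible $L,\lambda,G$. Take $\Delta=T^{-\beta}$ with $\beta=\min\{\alpha-1,1\}$. The first bound in \eqref{eq:zz} is then $O(T^{-1-\beta})$, while Theorem~\ref{thm:every} gives $\Omega(T^{-1-\beta/2})$.

Finally, a different analysis of projected SGD could not recover the minimax rate.

\begin{prop}\label{prop:sgd}
For all $T\ge1$ and $\lambda,G,\Delta>0$ there are a triangle $\W\subset\R^2$, a starting point, and a distribution satisfying Assumptions~\ref{a:pos}--\ref{a:lip} with $L=\lambda$ and $F_*=\min\{\Delta,B/32\}$, for which the following holds surely. After $T$ steps of single-sample projected SGD with arbitrary, possibly adaptive, step sizes in $[0,1/\lambda]$, every convex combination of the iterates has excess risk at least $F_*/4$. Restarts from such combinations are allowed.
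\end{prop}

This covers Epoch-GD \citep{HK14} as used by \citet{ZZ19}, and hence both of their algorithms. At $\Delta=B/32$ their error is $\Omega(1/T)$, while Corollary~\ref{cor:tuned} with $\nu=3$ gives $O(T^{-4/3})$. The proof is in Appendix~\ref{app:sgd}.

\section{Analysis}
The main new ingredient is Lemma~\ref{lem:self}, a self-bounding inequality that uses only the values of $f$ on $\W$.

\subsection{Proof of Theorem~\ref{thm:ipsa}}
We use one lemma for each phase.

\begin{lemma}\label{lem:warm}
Under Assumptions~\ref{a:pos}--\ref{a:lip}, for any $x\in\W$ the point $x'=\Pi_\W[x-\nabla f(x)/L]$ satisfies
\begin{equation}\label{eq:contract}
\E\|x'-w_*\|^2\le(1-1/\kappa)\|x-w_*\|^2+2F_*/L.
\end{equation}
If $n\ge\kappa$, the first phase of Algorithm~\ref{alg:ipsa} gives $\lambda\E\|x_{n+1}-w_*\|^2\le6(G^2/L)e^{-n/\kappa}+2F_*$.
\end{lemma}

\begin{lemma}\label{lem:bda}
Under Assumptions~\ref{a:pos}--\ref{a:bar}, for all $c\in\W$, $\mu>0$ and $n\ge1$, Algorithm~\ref{alg:bda} satisfies
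\[
\E[\Ex(\bar w)]\le12\mu\nu+\frac{768\lambda K^2\|c-w_*\|^2}{n^2}+\frac{32KF_*}n.
\]
\end{lemma}

In Algorithm~\ref{alg:ipsa} we have $n\ge\kappa$ and $n\ge T/3$. Therefore
\[
(G^2/L)e^{-n/\kappa}\le B\,(T/\kappa)e^{-T/(3\kappa)}\lesssim B_0,
\]
and Lemma~\ref{lem:warm} yields
\begin{equation}\label{eq:warm}
\lambda\E\|x_{n+1}-w_*\|^2\lesssim B_0+F_*.
\end{equation}
Since $\mu=\epsilon/\nu$, we have $K/n\lesssim\kappa/T+\sqrt{A_\nu/\epsilon}$. Apply Lemma~\ref{lem:bda} conditionally on $x_{n+1}$ and insert \eqref{eq:warm}. As $\kappa/T\le1$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}
Let $g=\nabla f(x)$. The optimality condition of the projection gives
\[
\|x'-w_*\|^2\le\|x-w_*\|^2-\|x'-x\|^2-\tfrac2L\langle g,x'-w_*\rangle.
\]
Since $x'\in\W$, we also have $0\le f(x')\le f(x)+\langle g,x'-x\rangle+\frac L2\|x'-x\|^2$. Together these imply
\[
\|x'-w_*\|^2\le\|x-w_*\|^2+\tfrac2L\big(f(x)+\langle g,w_*-x\rangle\big).
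\]
By strong convexity, the last bracket has expectation at most $F_*-\frac\lambda2\|x-w_*\|^2$. This proves \eqref{eq:contract}.

Put $D_t=\E\|x_t-w_*\|^2$. Strong convexity and the optimality of $w_*$ give $\langle\nabla F(x),x-w_*\rangle\ge\lambda\|x-w_*\|^2$. Hence $D_1\le G^2/\lambda^2$, and for $t<\lfloor\kappa\rfloor$,
\[
D_{t+1}\le\Big(1-\frac2{t+1}\Big)D_t+\frac{G^2}{\lambda^2(t+1)^2}.
\]
By induction $D_t\le G^2/(\lambda^2t)$ for $t\le\lfloor\kappa\rfloor$, so $\lambda D_{\lfloor\kappa\rfloor}\le2G^2/L$. The remaining steps, of which there are at least $n-\kappa$, have size $1/L$. Iterating \eqref{eq:contract} gives $\lambda D_{n+1}\le2(G^2/L)e^{1-n/\kappa}+2F_*$. \qed

\subsection{Proof of Lemma~\ref{lem:bda}}
\begin{lemma}[Self-bounding under constraints]\label{lem:self}
Let $f$ be nonnegative, $L$-smooth and $G$-Lipschitz on $\W$. Let $x\in\inte\W$, $b,\sigma>0$ and $H=b\nabla^2\phi(x)+\sigma I$. Then
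\[
\|\nabla f(x)\|_{H^{-1}}^2\le2\max\Big\{\frac L\sigma,\frac G{\sqrt{b\sigma}}\Big\}f(x).
\]
\end{lemma}
\begin{proof}
Assume $N=\|\nabla f(x)\|_{H^{-1}}>0$ and put $h=H^{-1}\nabla f(x)/N$. Then $\|h\|_H=1$, so $\|h\|_x\le b^{-1/2}$ and $\|h\|^2\le1/\sigma$. Let $s=\min\{\sqrt b,\sigma N/L\}$. By \eqref{eq:dikin}, $x-sh\in\W$, and thus
\[
0\le f(x-sh)\le f(x)-sN+\frac{Ls^2}{2\sigma}\le f(x)-\frac{sN}2.
\]
If $s=\sigma N/L$, this says $N^2\le2Lf(x)/\sigma$. Otherwise it says $N\le2f(x)/\sqrt b$, which we multiply by $N\le G/\sqrt\sigma$.
\end{proof}

\paragraph{A pathwise inequality.} On $\inte\W$ define
\begin{align*}
\ell_t(w)&=\langle g_t,w-w_t\rangle+\frac\lambda2\|w-w_t\|^2+\psi(w)-\psi(w_t),\\
\Phi_t(w)&=\frac{\gamma S_n}2\|w-c\|^2+\sum_{s\le t}s\ell_s(w).
\end{align*}
Let $b_t=\mu S_t$, $\sigma_t=128\lambda K^2+\lambda S_t$ and $H_t=b_t\nabla^2\phi(w_t)+\sigma_tI$.

The point $w_t$ minimizes $\Phi_{t-1}+t(\psi-\psi(w_t))$, with value $\Phi_{t-1}(w_t)\ge\inf\Phi_{t-1}$. This function is $b_t\phi$ plus a quadratic with Hessian at least $(\sigma_t-\lambda t)I$, and its gradient vanishes at $w_t$. By \eqref{eq:omega},
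\begin{align}
\Phi_t(w_t+h)-\inf\Phi_{t-1}&\ge t\langle g_t,h\rangle+b_t\,\omega(\|h\|_{w_t})+\frac{\sigma_t}2\|h\|^2\notag\\
&\ge t\langle g_t,h\rangle+b_t\,\omega\big(\|h\|_{H_t}/\sqrt{b_t}\big).\label{eq:step}
\end{align}
The second step holds because $z\mapsto\omega(\sqrt z)$ is $\frac12$-Lipschitz.

We have $b_t\ge\mu t^2/2$ and $\sigma_t\ge\lambda\max\{128K^2,\ t^2/2,\ 16Kt\}$. Since $L\le\lambda K$ and $G\le K\sqrt{\lambda\mu}$, it follows that
\begin{equation}\label{eq:rho}
t\max\Big\{\frac L{\sigma_t},\frac G{\sqrt{b_t\sigma_t}}\Big\}\le\min\Big\{\frac18,\frac{2K}t\Big\}.
\end{equation}
In particular $y:=t\|g_t\|_{H_t^{-1}}/\sqrt{b_t}\le1/8$. For such $y$,
\[
\inf_{z\ge0}\{\omega(z)-yz\}=y+\ln(1-y)\ge-y^2.
\]
Thus \eqref{eq:step}, Lemma~\ref{lem:self} and \eqref{eq:rho} give
\[
\inf\Phi_{t-1}-\inf\Phi_t\le t^2\|g_t\|_{H_t^{-1}}^2\le\min\{t/4,4K\}f_t(w_t).
\]
Sum over $t$ and use $\inf\Phi_0\ge0$. For every $u\in\inte\W$,
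\begin{equation}\label{eq:regret}
-\sum_{t=1}^nt\ell_t(u)\le\frac{\gamma S_n}2\|u-c\|^2+\sum_{t=1}^n\min\{t/4,4K\}f_t(w_t).
\end{equation}

\paragraph{The comparator.} Let $u$ minimize $P=F+\psi$ over $\inte\W$, and put $\zeta=\mu\nu+\frac\gamma4\|c-w_*\|^2$. For any $w\in\inte\W$ we have $P(u)\le P((w+w_*)/2)$. Bound the right side using the convexity of $F$ and of $\|\cdot-c\|^2$, and using \eqref{eq:mid} for $\phi$. This gives
\begin{equation}\label{eq:compare}
\frac12\Ex(w)+\frac\gamma4\|w-c\|^2\le P(w)-P(u)+\zeta.
\end{equation}
Comparing with this midpoint is what avoids a logarithmic factor.

At $w=u$, \eqref{eq:compare} shows that the first term on the right of \eqref{eq:regret} is at most $2S_n\zeta$. At $w=w_t$, together with the strong convexity of $F$, it shows that
\[
-\ell_t(u)\ge P(w_t)-P(u)+\xi_t\ge\tfrac12\Ex(w_t)-\zeta+\xi_t,
\]
where $\xi_t=\langle g_t-\nabla F(w_t),w_t-u\rangle$. As $u$ is deterministic, $\E\xi_t=0$. Also $\E f_t(w_t)=F_*+\E[\Ex(w_t)]$. Taking expectations in \eqref{eq:regret},
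\[
\frac12\sum_tt\,\E[\Ex(w_t)]\le3S_n\zeta+\frac14\sum_tt\,\E[\Ex(w_t)]+4KnF_*.
\]
By Jensen's inequality, $\E[\Ex(\bar w)]\le12\zeta+32KF_*/n$. It remains to note that $\gamma\le256\lambda K^2/n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:hp}}
Write $A=A_\nu$, $\epsilon_*=A+(AF_*^2)^{1/3}$ and $R=B_0+\kappa F_*/T+\epsilon_*$. If $\epsilon_*>G^2/\lambda$, the claim follows from \eqref{eq:qg}. Otherwise the grid contains a value in $[\epsilon_*,2\epsilon_*]$, for which Theorem~\ref{thm:ipsa} gives expected excess risk $O(R)$. Let $w^\circ$ be the candidate of smallest risk. By Markov's inequality and the independence of the blocks, $\Ex(w^\circ)\lesssim R$ with probability at least $1-\delta/2$.

Condition on the candidates. For a candidate $w$, let $X=f(w)-f(w^\circ)$ and $M_w=G\|w-w^\circ\|$. Then $|X|\le M_w$, and nonnegativity gives
\[
\E X^2\le M_w\big(F(w)+F(w^\circ)\big)\le2M_wF(w).
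\]
By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ the validation mean $\bar X$ of every candidate satisfies
\[
\E X\le\bar X+2\sqrt{M_wF(w)/T}+2M_w/T.
\]
By \eqref{eq:qg}, $M_w/T\le\sqrt{8A\Ex(w)}$. For $w=\widehat w$ we have $\bar X\le0$, so $z=\Ex(\widehat w)$ obeys
\[
z\lesssim\Ex(w^\circ)+(Az)^{1/4}(F_*+z)^{1/2}+(Az)^{1/2}.
\]
This implies $z\lesssim\Ex(w^\circ)+A+(AF_*^2)^{1/3}$. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}
Let $\epsilon=M/T+\sqrt{M\Delta/T}$. We may assume $\epsilon\le GD$, since otherwise every point of $\W$ suffices. Fix $c\in\W$ and set $\lambda=\epsilon/D^2$ and $\mu=\epsilon/\nu$. The losses $f+\frac\lambda2\|\cdot-c\|^2$ are nonnegative, $(L+\lambda)$-smooth and $2G$-Lipschitz. Their mean is $\lambda$-strongly convex and differs from $F$ by at most $\epsilon/2$. For these losses $K\le2M/\epsilon\le2T$, so Lemma~\ref{lem:bda} with $n=T$ gives
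\[
\E[\Ex(\bar w)]\lesssim\epsilon+\frac{\epsilon K^2}{T^2}+\frac{K(\Delta+\epsilon)}T\lesssim\epsilon.
\]
This proves the corollary. \qed

\subsection{Proof of Theorem~\ref{thm:gibbs}}
\begin{lemma}\label{lem:gibbs}
For convex losses satisfying Assumptions~\ref{a:pos} and~\ref{a:lip}, the output $w$ of a Gibbs step satisfies
\[
\E[\Ex(w)]\le2\theta F_*+\gamma\|c-w_*\|^2+\frac{18dG^2}{\gamma\theta^2n^2}.
\]
\end{lemma}
\begin{proof}
Let $\pi$ have density proportional to $e^{-U}$ on $\W$, where $U$ is $(\gamma/\mu)$-strongly convex. We use two known facts. The first is the Cheeger inequality that follows from Gaussian isoperimetry \citep{BL96,Caf00}: if $h$ is Lipschitz with $\pi$-median zero, then
\[
\int|h|\,d\pi\le\frac32\sqrt{\frac\mu\gamma}\int\|\nabla h\|\,d\pi.
\]
Apply it to $h=(f-a)|f-a|$, where $a$ is a median of a loss $f$. A median minimizes the mean absolute deviation and $f\ge0$, so
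\begin{equation}\label{eq:var}
\mathrm{Var}_\pi(f)\le3G\sqrt{\mu/\gamma}\int|f-a|\,d\pi\le3G\sqrt{\mu/\gamma}\int f\,d\pi.
\end{equation}
The second fact is $\int U\,d\pi\le\min U+d$ \citep{KL18}. To see it, set $U=+\infty$ outside $\W$ and normalize so that $\min U=U(0)=0$. By convexity, $s^d\int e^{-sU(w)}dw=\int e^{-sU(w/s)}dw$ is nondecreasing in $s$. Differentiating its logarithm at $s=1$ gives the claim.

Now add an independent loss $f_{n+1}$ to the sum in \eqref{eq:gibbs}. Let $\pi_{i,s}$ be the resulting measure when $f_i$ has weight $s\in[0,1]$ and the other $n$ losses have weight one. Put $m_i(s)=\int f_i\,d\pi_{i,s}$. By \eqref{eq:var} and the choice of $\mu$,
\[
m_i'(s)=-\frac{\mathrm{Var}_{\pi_{i,s}}(f_i)}{\mu(n+1)}\ge-\theta m_i(s).
\]
Hence $m_i(0)\le e^\theta m_i(1)$. By symmetry, $\E m_i(0)=\E F(w)$ for each $i$. The measure $\pi_{i,1}$ does not depend on $i$. Averaging over $i$ and applying the second fact to it gives
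\[
\E F(w)\le e^\theta\big(F_*+\tfrac\gamma2\|c-w_*\|^2+\mu d\big).
\]
Finally, $e^\theta\le1+2\theta\le2$.
\end{proof}

Let $z_j$ be the expected excess risk after epoch $j$. By Lemma~\ref{lem:gibbs} and \eqref{eq:qg},
\[
z_j\le\frac{z_{j-1}}8+2\theta F_*+\frac{288dG^2}{\lambda\theta^24^j},\qquad z_0\le\frac{2G^2}\lambda.
\]
Induction gives $z_j\le3\theta F_*+576dG^2/(\lambda\theta^24^j)$. The number $J$ of completed epochs satisfies $2^J>T/4$, so $z_J\lesssim\theta\Delta+A_d/\theta^2$. The choice of $\theta$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
\paragraph{Upper bounds.} Epoch-GD attains $O(B)$ using only Assumptions~\ref{a:sc} and~\ref{a:lip} \citep{HK14}. If $T<2\lceil\kappa\rceil$, which includes $\kappa=\infty$, then $e^{-T/(8\kappa)}\gtrsim1$, and this fact and Theorem~\ref{thm:gibbs} suffice. So assume $T\ge2\lceil\kappa\rceil\ge4$.

Suppose $m=T$, so that $A_m=B$. From the point $x_{n+1}$ of \eqref{eq:warm}, run $n$ steps of projected SGD with constant step $\eta$ and average the iterates. The standard bound on the expected excess risk is $\E\|x_{n+1}-w_*\|^2/(2\eta n)+\eta G^2/2$. For the best $\eta$ this is $O(\sqrt{B(B_0+\Delta)})$, as required in both classes.

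Suppose $m<T$. Then \eqref{eq:mm1} follows from Corollary~\ref{cor:tuned}, and \eqref{eq:mm2} follows from Theorem~\ref{thm:gibbs} if $\Delta\ge A_d$. If $\Delta<A_d$, first run epoch Gibbs sampling on $\lfloor T/4\rfloor$ samples, reaching excess risk $O(A_d)$. Next take $\lfloor T/2\rfloor$ projected steps of size $1/L$. By \eqref{eq:qg} and \eqref{eq:contract}, the resulting point $c$ has
\[
\lambda\E\|c-w_*\|^2\lesssim Q:=A_de^{-T/(4\kappa)}+\Delta.
\]
Finish with one Gibbs step with $n=\lfloor T/4\rfloor$, $\theta=1/2$ and $\gamma=\lambda\sqrt{A_d/Q}$. Lemma~\ref{lem:gibbs} gives error $O(\Delta+\sqrt{A_dQ})$, which proves the upper bound in \eqref{eq:mm2}.

\paragraph{A testing bound.} We use Assouad's method \citep{Tsy09}. Fix an integer $k\ge1$, $p\in(0,1/k]$, $\beta\in(0,1]$ and an unknown $v\in\{\pm1\}^k$. For $i\le k$ and $y=\pm1$, let $Z=(i,y)$ with probability $p(1+\beta v_iy)/2$. With the remaining probability let $Z=\bot$. The loss is a known function of $Z$.

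If two sign vectors differ in one coordinate, the laws of $Z$ have Hellinger affinity $1-p+p\sqrt{1-\beta^2}\ge1-p\beta^2$. By Le Cam's inequality, the two error probabilities of any test on $T$ samples sum to at least $\frac12(1-p\beta^2)^{2T}$. Now suppose that $\Ex(w)\ge\tau\,|\{i:v_iw_i\le0\}|$ for all $v$ and $w$. Averaging over $v$ shows that every estimator has, for some $v$,
\begin{equation}\label{eq:assouad}
\E[\Ex(\widehat w)]\ge\frac{\tau k}4(1-p\beta^2)^{2T}.
\end{equation}
When $p\beta^2=1/(2T)$, the right side is at least $\tau k/16$. In cases (ii)--(iv) below we assume $\Delta>0$, as there is nothing to prove otherwise.

\paragraph{Losses on a ball.} For $a>0$, let $\W\subset\R^k$ be the centered ball of radius $a\sqrt k$, which has barrier parameter $1$. Let $r(x)=\frac12(|x|-a)_+^2$, and let $q(x)=\frac12x^2-r(x)$ be the Huber function. Define
\[
f_\bot(w)=\lambda\sum_{j=1}^kr(w_j),\qquad f_{(i,y)}(w)=f_\bot(w)+\frac\lambda p\Big(q(w_i)-ayw_i+\frac{a^2}2\Big).
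\]
These losses are convex, nonnegative and $(\lambda/p)$-smooth. Their gradients on $\W$ have norm at most $\lambda a\sqrt k+2\lambda a/p\le3\lambda a/p$. Their mean is
\[
F(w)=\frac\lambda2\|w-\beta av\|^2+\frac{\lambda ka^2}2(1-\beta^2).
\]
Thus the assumptions hold if $1/p\le\kappa$ and $a\le Gp/(3\lambda)$, and we may take $\tau=\lambda\beta^2a^2/2$.

(i) Let $\kappa'=\min\{\kappa,2T\}\ge2$, $p=1/\kappa'$, $\beta=1$ and $a=Gp/(3\lambda)$. Then $F_*=0$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, \eqref{eq:assouad} gives a lower bound of order $kG^2e^{-3T/\kappa}/(\lambda\kappa'^2)$. The choice $k=\lfloor\kappa'\rfloor$ yields $Be^{-3T/\kappa}$ for \eqref{eq:mm1}. The choice $k=\min\{d,\lfloor\kappa'\rfloor\}$ yields $A_me^{-3T/\kappa}$ for \eqref{eq:mm2}.

(ii) This case concerns \eqref{eq:mm1} only. If $\kappa>2T$, case (i) already gives $\Omega(B)$. Otherwise take
\[
k=\lfloor\kappa\rfloor,\qquad p=\frac1\kappa,\qquad\beta^2=\frac\kappa{2T},\qquad a^2=\min\Big\{\frac{G^2p^2}{9\lambda^2},\frac{2\Delta}{\lambda k}\Big\}.
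\]
Then $F_*\le\Delta$, and \eqref{eq:assouad} gives $\Omega(\min\{B,\kappa\Delta/T\})$.

\paragraph{Losses on a box.} Let $k=\lfloor m\rfloor\ge m/2$ and $\W=[-a,a]^k$. The barrier $-\sum_j\ln(a^2-w_j^2)$ has parameter $k$, so this domain is admissible in either class. Define
\[
f_\bot(w)=\frac\lambda2\|w\|^2,\qquad f_{(i,y)}(w)=\frac\lambda2\|w\|^2+\frac G2(a-yw_i),\qquad\text{where }0<a\le\frac{Gp\beta}{2\lambda}.
\]
These losses are convex, $\lambda$-smooth and nonnegative on $\W$. Their gradients have norm at most $\lambda a\sqrt k+G/2\le G$. Their mean
\[
F(w)=\sum_{j=1}^k\Big(\frac\lambda2w_j^2+\frac{Gp}2(a-\beta v_jw_j)\Big)
\]
is minimized at $av$, with $F_*=\frac k2\big(\lambda a^2+Gpa(1-\beta)\big)$. A coordinate with $v_jw_j\le0$ contributes at least $Gp\beta a/2-\lambda a^2/2$ to the excess risk, so we may take $\tau=Gp\beta a/4$.

(iii) If $\Delta\le A_k$, take $\beta=1$, $p=1/(2T)$ and $a=\min\{G/(4\lambda T),\sqrt{2\Delta/(\lambda k)}\}$. Then $F_*\le\Delta$, and \eqref{eq:assouad} gives a lower bound of order $(A_k\Delta)^{1/2}$. In this range it dominates $(A_k\Delta^2)^{1/3}$.

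(iv) If $\Delta>A_k$, take
\[
\beta=\max\big\{(A_k/\Delta)^{1/3},\sqrt{k/T}\big\},\qquad p=\frac1{2T\beta^2},\qquad a=\frac{Gp\beta}{2\lambda}.
\]
Then $\beta\le1$, $kp\le1/2$ and $F_*\le kGpa/2=A_k/(16\beta^3)\le\Delta$. By \eqref{eq:assouad}, the error is at least
\[
\frac{A_k}{512\beta^2}=\frac1{512}\min\big\{(A_k\Delta^2)^{1/3},B\big\}.
\]
In this range $(A_k\Delta^2)^{1/3}$ dominates $(A_k\Delta)^{1/2}$.

Each term of \eqref{eq:mm1} and \eqref{eq:mm2}, truncated at $B$, is therefore a lower bound up to a constant. So is the truncated sum. \qed

\subsection{Proof of Theorem~\ref{thm:every}}
Let $b$ be a boundary point of $\W$ nearest to the center of the given ball, and let $u$ be the unit vector from $b$ toward that center. A supporting hyperplane at $b$ must be orthogonal to $u$. Hence $h(w)=\langle u,w-b\rangle\ge0$ on $\W$. Also, $b+xu\in\W$ for $x\in[0,\rho]$. Set
\[
q=\min\Big\{\frac T2,\Big(\frac\Delta{A_1}\Big)^{2/3},\Big(\frac{\kappa\Delta}{A_1}\Big)^{1/2}\Big\},\qquad p=\frac qT,\qquad s=\frac{\sqrt q}{2T},\qquad a=\frac{Gs}{2\lambda}.
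\]
Then $q\ge1/2$, $s\le p\le1/2$ and $a\le\rho$. For a Bernoulli variable $\xi$, define
\[
f(w)=\frac G2\xi h(w)+\chi(h(w))+\frac\lambda2\|w-b\|^2,\qquad\chi(x)=\int_x^\infty\Big(\frac{Gp}2-\frac L2(z-a)_+\Big)_+dz.
\]
The function $\chi$ is nonnegative, convex and $(L/2)$-smooth. Its derivative lies in $[-Gp/2,0]$ and equals $-Gp/2$ on $[0,a]$. Thus $f$ is convex and Assumptions~\ref{a:pos}--\ref{a:lip} hold. Moreover,
\[
F_*\le F(b)=\chi(0)=\frac{A_1q^{3/2}}8+\frac{A_1q^2}{4\kappa}\le\Delta.
\]
If $\E\xi=p$, then $\nabla F$ vanishes at $b$. If $\E\xi=p-s$, it vanishes at $b+au$. The Kullback--Leibler divergence between the two laws of the sample is at most $Ts^2/(p(1-p))\le1/2$, so their total variation distance is at most $1/2$. Under one of them, therefore, $\|\widehat w-w_*\|\ge a/2$ with probability at least $1/4$. On this event \eqref{eq:qg} gives $\Ex(\widehat w)\ge\lambda a^2/8=A_1q/128$. \qed

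\section{Conclusion and Future Work}
We have determined the minimax value of a small risk in constrained, strongly convex stochastic optimization, up to universal constants, including one in the exponent of the linear rate. Constraints add two terms to the rate. Their size is governed by the barrier parameter for smooth losses and by the dimension for convex losses.

Two questions remain. First, our sharp fixed-budget bounds use an upper bound on $F_*$. Theorem~\ref{thm:hp} avoids this at the cost of an iterated logarithm and an additive term $A_\nu$, and we do not know whether these costs are necessary. Second, \eqref{eq:mm1} is a worst case over domains with a given $\nu$. Theorem~\ref{thm:every} gives a lower bound for each domain, but the exact rate of an individual domain is open.

\appendix
\section{Comparison with Projected SGD}\label{app:sgd}
We prove Proposition~\ref{prop:sgd}. Let $a>0$ satisfy $a^2=\min\{1/(4T),8\lambda\Delta/G^2\}$, and set $r=Ga/(2\lambda)$. Take
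\[
\W=\{(x,y):|y|\le ax,\ x\le r\},
\]
with starting point $c=(r,0)$. With equal probabilities, the loss at $w=(x,y)$ is
\[
f_\pm(w)=\frac G2(ax\pm y)+\frac\lambda2\|w-c\|^2.
\]
Both losses are nonnegative on $\W$ and $\lambda$-smooth. Their gradients have norm at most $\frac G2(\sqrt{1+a^2}+a)\le G$. Their mean is $F(w)=\frac\lambda2(\|w\|^2+r^2)$, so $w_*=0$ and $F_*=\lambda r^2/2=\min\{\Delta,B/32\}$.

Consider a step of size $\eta\le1/\lambda$ from $w=(x,y)$. The quadratic part of the gradient moves $w$ to $z=w-\eta\lambda(w-c)$. This point lies in $\W$, and its first coordinate satisfies $z_1\ge x$. The linear part then moves $z$ in the direction $-u$, where $u=(a,\pm1)$.

Let $z'=z-\langle u,z\rangle u/\|u\|^2$ be the point at which this motion meets the line $\langle u,\cdot\rangle=0$. Since $0\le\langle u,z\rangle\le2az_1$, we have $(1-2a^2)z_1\le z_1'\le z_1$, and so $z'\in\W$. Any point beyond $z'$ projects back to $z'$, because $\W$ lies in the half-plane $\langle u,\cdot\rangle\ge0$. The new iterate thus belongs to the segment $[z,z']$, and its first coordinate is at least $(1-2a^2)x$.

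After $T$ steps, every iterate and every convex combination of iterates has first coordinate at least $(1-2a^2)^Tr\ge r/2$. Its excess risk is therefore at least $\lambda r^2/8=F_*/4$. \qed

\end{document}
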